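# Partial Backorder Inventory System: Bounded Optimality Gaps and Hidden Backorders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim, Wei and Zhang (2024) introduced an inventory system in which backlogged customers abandon at random. For demand with an exponential moment, they showed that the ratio of the best base-stock profit to the optimal profit tends to one as the sale price grows. We bound the difference of the two profits by an explicit constant that depends on neither the price nor the patience of customers. Only finite variance is needed, and this condition is necessary. Under lost sales a finite mean suffices, which removes the tail assumption from the classical asymptotic optimality theorem. The difference tends to zero for common light-tailed demands. For subexponential demand under lost sales we find its exact positive limit, which shows that the bound has the right order in both price and lead time. When backorders are hidden, a two-parameter policy keeps the gap bounded if demand has a third moment, and no lower moment suffices for any policy.

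## 1. Introduction

A customer who finds the shelf empty will often wait for a while and then give up. Lim, Wei and Zhang (2024) model this by letting each waiting customer stay for one more period with probability $p$. They call the result the partial backorder system, or **P**-system. The case $p=0$ is the classical lost-sales system.

Their Theorem 2 supports the use of base-stock policies in this system. If demand has a finite exponential moment, the best base-stock profit divided by the optimal profit tends to one as the sale price $r$ grows. Their Theorem 4 reaches the same conclusion for a family of $(s,q)$-policies that do not observe backorders.

Both profits grow linearly in $r$, so these theorems say that the simple policy loses $o(r)$ per period. This leaves three questions.

- (i) How much does a base-stock policy lose at a given price?
- (ii) For which demands does the loss stay bounded, or vanish, as the price grows?
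- (iii) What does it cost not to observe the backorders?

### 1.1. Main Results and Approach

Let $\tau$ be the lead time, $h$ the holding cost, and $d$ and $\sigma^2$ the mean and variance of demand. Let $\Delta$ be the optimal long-run average profit minus the best base-stock profit. Theorem 1 shows that, for every $r>0$ and $p\in[0,1)$,
$$\Delta\le h\Big(12\sigma\sqrt{\tau+1}+\frac{4\sigma^2}{d}\Big),\qquad\text{and}\qquad \Delta\le h\min\{\tau d,\ 7\sigma\sqrt{\tau+1}\}\ \text{ if }p=0 .$$
Thus the profit ratio is $1-O(1/r)$, and the ratio of holding and shortage *costs* also tends to one. If $0<p<1$, $\tau\ge1$ and $\sigma=\infty$, every base-stock policy has profit $-\infty$. This determines exactly when base-stock policies are asymptotically optimal (Theorem 2).

We next study the limit of $\Delta$. It is zero for Poisson, geometric, negative binomial and all unbounded increasing-failure-rate demands. If $p>0$, it is also zero for long-tailed demand with finite variance (Theorem 3). If $p=0$ and demand is subexponential, the limit is an explicit positive number. With finite variance this number is about $0.33\,h\sigma\sqrt\tau$ for long lead times (Theorem 4). So the lost-sales bound is sharp up to an absolute constant.

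For hidden backorders we keep the fully informed optimum as the benchmark. With a finite third moment, the gap of the best $(s,q)$-policy is bounded, and it vanishes under the tail conditions of Theorem 3 (Theorem 5). For Pareto tails of index $\alpha\in(2,3)$, the best policy that does not see backorders loses $\Theta(r^{(3-\alpha)/(1+\alpha)})$, and an $(s,q)$-policy attains this order (Theorem 6).

The proofs rest on one identity. We weight the demand windows of length $\tau+1$ by a greedy rule that runs *backward* in time. The weight of a window is then independent of every decision made before its first demand. As a result, the cost of any policy equals a common constant plus two nonnegative terms. For a suitable base-stock policy one term is zero, and the other is at most a fluctuation of lead-time demand plus the overshoot of the inventory position.

### 1.2. Brief Literature Review

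Two streams of work are closest to this paper.

**High-Penalty Asymptotics.** Huh et al. (2009) prove that the base-stock cost ratio tends to one under lost sales. They assume that lead-time demand $W$ is bounded or satisfies $\mathbb E[W-x\mid W>x]=o(x)$, which excludes Pareto tails. Bijvank et al. (2014) extend the result to a range of base-stock levels. Van Jaarsveld and Arts (2024) use the same assumption for projected inventory level policies. Bu, Gong and Chao (2024) obtain cost-ratio optimality and the growth rate of the optimal cost in three related systems, one with partial backorders.

Following Janakiraman et al. (2007), both Huh et al. and Lim et al. place the system between two backlogging systems whose penalties differ by a constant factor. The distance between these bounds does not vanish for geometric demand, and it diverges for Pareto demand. We do not use this comparison. Our treatment of overshooting does build on Proposition 2 of Lim et al.

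**Additive and Uniform Guarantees.** Goldberg et al. (2016) and Xin and Goldberg (2016) bound the gap of constant-order policies for long lead times. Moradi, Arts and Drent (2025) give an additive bound for projected inventory level policies that is uniform in the penalty, in the limit of infinite lead time. Hu (2026) proves a tight factor $\sqrt2$ for base-stock policies under continuous review with Poisson demand. He also reports Xin's factor $7/3$ for capped base-stock policies under periodic review. We know of no earlier additive bound for base-stock policies that is uniform in the price for general demand, even when $p=0$.

Our weights act as multipliers for the nonanticipativity constraint, an idea found in Rockafellar and Wets (1976) and Brown, Smith and Sun (2010). The comparison policy behind Theorem 4 is a variant of the capped base-stock policy studied by Xin (2021).

### 1.3. Paper Structure and Notation

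**Paper Structure.** Section 2 gives the model and the cost identity. Section 3 treats observed backorders, Section 4 treats hidden backorders, and Section 5 concludes. Theorems are proved where they are stated, and propositions in the Appendix.

**Notation.** We write $x_{[i,k]}=\sum_{j=i}^kx_j$, with empty sums equal to zero. We also write $\overline{\mathbb E}X_i=\limsup_NN^{-1}\sum_{i=1}^N\mathbb EX_i$.

**Cited Results.** In (F2)–(F4), the $X_k$ are i.i.d.

- **(F1)** (Harris 1960.) If $f$ is a nondecreasing and $g$ a nonincreasing nonnegative function of the same independent variables, then $\mathbb E[fg]\le\mathbb Ef\,\mathbb Eg$.
- **(F2)** (Lorden 1970.) If $X_1\ge0$ has mean $\lambda>0$, then $\sum_{n\ge0}\mathbb P[X_{[1,n]}\le x]\le x/\lambda+\mathbb EX_1^2/\lambda^2$ for $x\ge0$. Integrating gives $\sum_{n\ge0}\mathbb E(x-X_{[1,n]})^+\le x^2/(2\lambda)+x\,\mathbb EX_1^2/\lambda^2$.
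- **(F3)** (Kac's identity; see Spitzer 1956.) If $\mathbb EX_1=0$, then $\mathbb E\max_{0\le k\le n}X_{[1,k]}=\sum_{k=1}^n\mathbb E|X_{[1,k]}|/(2k)$.
- **(F4)** (Foss, Korshunov and Zachary 2013, Chapters 2–3.) Let $X_1\ge0$. If $X_1$ is *long-tailed*, meaning $\mathbb P[X_1>x+1]\sim\mathbb P[X_1>x]$, then so is $X_{[1,n]}$. If $X_1$ is *subexponential*, meaning $\mathbb P[X_{[1,2]}>x]\sim2\mathbb P[X_1>x]$, then it is long-tailed and $\mathbb P[X_{[1,n]}>x]\sim n\mathbb P[X_1>x]$.

## 2. Modeling Framework and Preliminaries

### 2.1. Modeling Framework

The demands $D_i$ are i.i.d. nonnegative integers with mean $d\in(0,\infty)$ and variance $\sigma^2\le\infty$. Fix $r,h>0$, an integer $\tau\ge0$ and $p\in[0,1)$. We omit $p=1$, where no customer is lost and base-stock level zero is optimal. Put
$$a=1-p,\qquad m=\tau+1,\qquad \mu=md,\qquad W_i=D_{[i,i+\tau]},\qquad \tilde D_i=D_i-d .$$
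The symbols $D$ and $W$ denote generic copies of $D_i$ and $W_i$.

Period $i$ starts with on-hand stock $I_i$ and backorders $B_{i-1}$, where $I_iB_{i-1}=0$. An integer order $Q_i\ge0$ is placed, the order $Q_{i-\tau}$ arrives, and $D_i$ is realized. Sales, leftover stock and unmet demand are
$$S_i=(I_i+Q_{i-\tau})\wedge(B_{i-1}+D_i),\qquad I_{i+1}=I_i+Q_{i-\tau}-S_i,\qquad U_i=B_{i-1}+D_i-S_i .$$
Then $B_i=\xi_{i;[1,U_i]}$ customers wait and $L_i=U_i-B_i$ leave. The coins $\xi_{i;\ell}$ are independent Bernoulli($p$) variables, independent of the demands. The initial state is arbitrary and fixed, with $B_0=0$ if $p=0$.

Define the inventory position before ordering, the position after ordering, and the total stock by
$$IP_i=I_i+Q_{[i-\tau,i-1]}-B_{i-1},\qquad Y_i=IP_i+Q_i,\qquad J_i=Y_i+B_{i-1}.$$
They satisfy
$$Y_{i+1}=Y_i-D_i+L_i+Q_{i+1},\qquad J_{i+1}=J_i-S_i+Q_{i+1}.\tag{1}$$
Summing $I_{j+1}-U_j=I_j+Q_{j-\tau}-B_{j-1}-D_j$ over $i\le j\le i+\tau$ gives
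$$I_{i+m}-U_{i+\tau}=Y_i-W_i+L_{[i,i+\tau-1]}.\tag{2}$$
At most one of the two terms on the left is nonzero, so
$$I_{i+m}\ge Y_i-W_i,\qquad U_{i+\tau}\le(W_i-Y_i)^+.\tag{3}$$

A policy $\pi$ may be randomized and may use the whole past. We assume its orders are integrable, since otherwise its holding cost is infinite. Its profit is $\mathcal C^\pi=\liminf_NN^{-1}\sum_{i\le N}\mathbb E(rS_i-hI_{i+1})$.

Because $\mathbb EB_i=p\,\mathbb EU_i\le p(\mathbb EB_{i-1}+d)$, the means of $U_i$ and $B_i$ are bounded uniformly in $i$, $r$ and $\pi$. Hence the *cost* of $\pi$ is
$$G^\pi:=rd-\mathcal C^\pi=\overline{\mathbb E}\,(hI_{i+1}+arU_i).$$
The base-stock policy with integer level $y\ge0$ orders $Q_i=(y-IP_i)^+$. Write $G^y$ for its cost, and set $G^*=\inf_\pi G^\pi$ and $\Delta=\inf_yG^y-G^*$.

### 2.2. A Cost Identity

Let
$$\kappa=ar+h(1+a\tau),\qquad \theta=h/\kappa .$$
Extend the demands to all integer times. Let $V_i$ be auxiliary independent uniform variables on $(0,1)$, which no policy observes. For a threshold $u$, put $A_i=\mathbb I\{W_i+V_i>u\}$ and consider the backward recursion
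$$z_i=A_i\big(1-a\,z_{[i+1,i+\tau]}\big).\tag{4}$$
When $p=0$, this rule scans time backward and selects each high-demand window that is disjoint from those already selected.

**Proposition 1.** *There are $u>0$ and a stationary solution of (4) such that $z_i$ is a function of $(D_j,V_j)_{j\ge i}$, $\mathbb Ez_i=\theta$, and*
$$0\le z_i\le A_i\le z_i+a\,z_{[i+1,i+\tau]}\le1.\tag{5}$$

Fix this solution and let $s=\lfloor u\rfloor$. Then $\mathbb I\{W_i>s\}\le A_i\le\mathbb I\{W_i\ge s\}$, so (5) gives
$$\mathbb P[W>s]\le\mathbb P[A_i=1]\le m\theta,\qquad \theta\le\mathbb P[W\ge s].\tag{6}$$
In particular, $s\to\infty$ as $r\to\infty$ if demand is unbounded. Define
$$\zeta_i=1-z_i-a\,z_{[i+1,i+\tau]}\in[0,1],\qquad \underline G=\kappa\,\mathbb E[z_1W_1]-h\mu .$$

**Proposition 2.** *Every policy satisfies*
$$G^\pi=\underline G+\kappa\,\overline{\mathbb E}\big(z_iI_{i+m}+\zeta_iU_{i+\tau}\big).\tag{7}$$

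Thus $G^*\ge\underline G$. From the definition of $\underline G$, for every $v\ge0$,
$$h(s-\mu)\le\underline G\le hv+\kappa\,\mathbb E(W-v)^+.\tag{8}$$
If $\zeta_i>0$, then $A_i=0$ and so $W_i\le s$. By (3),
$$\zeta_iU_{i+\tau}\le(s-Y_i)^+.\tag{9}$$

For a quantity $X$ attached to period $i$, write $\mathbb E^zX=\mathbb E[z_iX]/\theta$, and let $\mathbb P^z$ be the corresponding probability. Then $\kappa\mathbb E[z_iX]=h\mathbb E^zX$. Under $\mathbb P^z$ we have $W_i\ge s$. The coins, and everything determined before $D_i$, keep their joint law and remain independent of $(D_j,V_j)_{j\ge i}$.

### 2.3. Some Sample-path Properties

The next result bounds the stock left at the end of a window. Define
$$\Gamma_i=\max_{0\le k\le\tau}(W_{i-k}-W_i),\qquad H_i=\max_{0\le k\le\tau}\tilde D_{[i-k,i-1]},\qquad K_i=\max_{0\le k\le m}\big(-\tilde D_{[i+m-k,i+\tau]}\big).$$
Since $W_{i-k}-W_i=D_{[i-k,i-1]}-D_{[i+m-k,i+\tau]}$, we have $\Gamma_i\le D_{[i-\tau,i-1]}$ and $\Gamma_i\le H_i+K_i$.

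**Proposition 3.** *Under any policy,*
$$I_{i+m}\le\max\Big\{Y_i-W_i,\ \max_{0\le k\le\tau}\big(Q_{[i-k+1,i]}-D_{[i+m-k,i+\tau]}\big)\Big\}.\tag{10}$$
*Moreover, $\mathbb E^z(H_i+K_i)\le7\sigma\sqrt m$.*

Under base-stock level $y$, the overshoot is $O_i=Y_i-y\ge0$. By (1),
$$O_{i+1}=(O_i+L_i-D_i)^+,\qquad Q_{i+1}\le D_i .\tag{11}$$

**Proposition 4.** *If $p=0$ or $\tau=0$, then $\mathbb EO_i\to0$. If $\sigma<\infty$, then $\limsup_i\mathbb EO_i\le\mathbb E(M-y)^+$, where*
$$M=\sup_{n\ge1}\big(D_{[n+1,n+m]}-D_{[1,n-\tau]}\big)\qquad\text{and}\qquad\mathbb E(M-\mu)^+\le4\sigma\sqrt m+4\sigma^2/d .$$

## 3. Optimality Gap of Base-Stock Policies in the P-system

### 3.1. A Bound for Every Price

**Theorem 1 (Bounded Optimality Gap).** *Let $\bar\mu$ be an integer nearest to $\mu$. The following hold for all $r,h>0$ and every initial state.*

*(i) If $\sigma<\infty$, then for every $p\in[0,1)$,*
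$$\Delta\le G^{s\vee\bar\mu}-\underline G\le h\big(12\sigma\sqrt{\tau+1}+4\sigma^2/d\big).$$

*(ii) If $p=0$ or $\tau=0$, then, with no assumption beyond $d<\infty$,*
$$\Delta\le G^s-\underline G\le h\min\{\tau d,\ 7\sigma\sqrt{\tau+1}\}.$$

*Proof.* Take any level $y\ge s$. By (9), the second term in (7) vanishes. By (10) and (11), $I_{i+m}\le O_i+\max\{y-W_i,\Gamma_i\}$ for $i>\tau$. Since $O_i$ is independent of $z_i$,
$$G^y-\underline G\le h\limsup_i\mathbb EO_i+h\,\mathbb E^z\max\{y-W_i,\Gamma_i\}.\tag{12}$$

For (ii), take $y=s$. The maximum equals $\Gamma_i$ under $\mathbb P^z$, and $\mathbb E^z\Gamma_i\le\min\{\tau d,7\sigma\sqrt m\}$. The overshoot term is zero by Proposition 4.

For (i), take $y=s\vee\bar\mu$. Under $\mathbb P^z$,
$$y-W_i\le(\bar\mu-W_i)^+\le(\bar\mu-\mu)^++K_i .$$
Also $\mathbb E(M-y)^+\le\mathbb E(M-\mu)^++(\mu-\bar\mu)^+$. By Propositions 3 and 4, the right side of (12) is at most
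$$h\big(|\bar\mu-\mu|+11\sigma\sqrt m+4\sigma^2/d\big).$$
Finally, $W$ is an integer, so $|\bar\mu-\mu|\le\mathbb E|W-\mu|\le\sigma\sqrt m$. ∎

**Theorem 2 (Exact Range of Asymptotic Optimality).**

*(i) Suppose $p=0$, or $\tau=0$, or $\sigma<\infty$. Then the ratio of the best base-stock profit to the optimal profit is $1-O(1/r)$. If demand is unbounded, $\inf_yG^y/G^*\to1$ as $r\to\infty$. If demand is bounded, $\Delta=0$ for all large $r$.*

*(ii) In the remaining case, $0<p<1$, $\tau\ge1$ and $\sigma=\infty$, every base-stock policy has profit $-\infty$ at every price.*

*Proof.* (i) Theorem 1 gives $\Delta=O(1)$ and $G^*=\underline G+O(1)$. By (8), $G^*=o(r)$, which gives the profit ratio. If demand is unbounded, (8) also gives $G^*\to\infty$, and the cost ratio follows.

If the largest possible demand is $\Lambda<\infty$, then (6) forces $s=m\Lambda$ for large $r$. In that case $M\le s$, and $\Gamma_i=0$ under $\mathbb P^z$. So (12) gives $G^s=\underline G$.

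(ii) Suppose $G^y<\infty$. By (3), $J_i\le I_{i+m}+W_i+B_{i-1}$, so $\overline{\mathbb E}J_i\le c/2$ for some positive integer $c$. The lower long-run average of $\mathbb P[J_i\le c]$ is then at least $1/2$.

Since $\tau\ge1$, on $\{J_i\le c\}$ at most $c$ units are available in each of the periods $i$ and $i+1$. Let $B_i'=\xi_{i;[1,(D_i-c)^+]}$, and let $L_i'$ count the zeros among the first $(B_i'-c)^+$ coins of period $i+1$. On $\{J_i\le c\}$ we have $L_{i+1}\ge L_i'$, so (11) gives
$$O_{i+2}\ge X_i:=(L_i'-D_{i+1})^+ .$$
The variable $X_i$ is independent of $J_i$. By the law of large numbers, $\mathbb P[X_i\ge apx/2\mid D_i=x]\to1$ as $x\to\infty$. Hence $\mathbb EX_i^2=\infty$.

Let $\phi(x)=(x\wedge n)^2$. Since $O_{i+2}\ge O_i-D_{[i,i+1]}$, we always have $\phi(O_{i+2})-\phi(O_i)\ge-2O_iD_{[i,i+1]}$. Using $O_i\le J_i$, we obtain
$$\mathbb E[\phi(O_{i+2})-\phi(O_i)]\ge\mathbb P[J_i\le c]\,\mathbb E\phi(X_1)-c^2-4d\,\mathbb EJ_i .$$
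The left side averages to zero over $i$ because $\phi$ is bounded. Therefore $\mathbb E\phi(X_1)\le2c^2+4dc$ for every $n$, a contradiction. ∎

**Remark 1.** For $p=0$, Theorem 2 is the cost-ratio theorem of Huh et al. (2009) with its tail assumption removed. The proof of Theorem 1(ii) uses integrality only to break ties. For real-valued demand, replace $W_i+V_i$ by the uniform variable $\Phi(W_i-)+V_i(\Phi(W_i)-\Phi(W_i-))$, where $\Phi$ is the distribution function of $W$. Take $s$ to be the $u$-quantile of $W$, and the proof is unchanged.

### 3.2. Vanishing Gaps

From now on $r\to\infty$ with the other parameters fixed. For unbounded demand, put $\bar F(x)=\mathbb P[D\ge x]$. We consider two conditions on $\rho=\lim_x\bar F(x-1)/\bar F(x)$, each of which includes the existence of this limit.

- **(T1)** Either $\rho=\infty$, or $1<\rho<\infty$ and $\mathbb E\rho^D=\infty$.
- **(T2)** $\rho=1$, that is, demand is long-tailed.

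Condition (T1) holds for Poisson and negative binomial demand. It holds for every unbounded demand with increasing failure rate, since the ratio then increases to $\rho>1$ and, for finite $\rho$, $\bar F(x)\ge\rho^{-x}$. Condition (T2) holds for discretized Pareto and lognormal demand, and for Weibull demand with shape below one.

To treat observed and hidden backorders together, we measure how closely a policy tracks a level $y$:
$$\varepsilon=hm\limsup_i\mathbb E|Y_i-y|+\kappa\limsup_i\mathbb E(y-Y_i)^+ .$$

**Proposition 5.** *For each $r$, let $\pi$ be a policy and let $y\in\{s,s+1\}$.*

*(i) $G^\pi-\underline G\le\varepsilon+h(y-s)+7h\sigma\sqrt m$.*

*(ii) Suppose $\varepsilon\to0$. If (T1) holds and $y=s$, or if (T2) holds and $p>0$, then $G^\pi-\underline G\to0$.*

**Theorem 3 (Vanishing Optimality Gap).** *Suppose that (T1) holds, or that (T2) holds with $p>0$ and $\sigma<\infty$. Then $G^s-G^*\to0$ as $r\to\infty$.*

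*Proof.* In both cases $\sigma<\infty$ and $s\to\infty$. For base-stock level $s$, Proposition 4 gives $\varepsilon\le hm\,\mathbb E(M-s)^+\to0$. Apply Proposition 5(ii). ∎

### 3.3. The Exact Limit under Lost Sales

Theorem 3 leaves out long tails with $p=0$, and there the gap does not vanish. After a very large demand empties the shelf, new customers are served only from the pipeline, and a smooth pipeline serves more of them.

Let $(D_k')$ be an independent copy of the demands, and set
$$\nu=\mathbb E\max_{0\le k\le\tau}(kd-D_{[1,k]}),\qquad \nu'=\mathbb E\max_{0\le k\le\tau}(D'_{[1,k]}-D_{[1,k]}).$$

**Proposition 6.** *Let $p=0$, $\tau\ge1$, and let demand be subexponential. As $r\to\infty$,*
$$\mathbb E^z\Gamma_i\to\nu',\qquad \mathbb E^z\max_{0\le k\le\tau}\big(kd-D_{[i+m-k,i+\tau]}\big)\to\nu,\qquad \limsup\,(G^*-\underline G)\le h\nu .$$

**Theorem 4 (Exact Limiting Gap).** *Let $p=0$, $\tau\ge1$, and let demand be subexponential. Then*
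$$\lim_{r\to\infty}\Delta=h\sum_{k=1}^\tau\frac{\mathbb E|D_{[1,k]}-D'_{[1,k]}|-\mathbb E|D_{[1,k]}-kd|}{2k}>0 .$$
*If $\sigma<\infty$, this limit is asymptotic to $(\sqrt2-1)\sqrt{2/\pi}\;h\sigma\sqrt\tau$ as $\tau\to\infty$.*

*Proof.* By (12) and Proposition 6,
$$G^s\le\underline G+h\nu'+o(1),\qquad G^*\le\underline G+h\nu+o(1).$$
We prove matching lower bounds by shifting the selected windows.

Let $(z_i')$ be a stationary $\{0,1\}$-valued sequence whose ones are at least $m$ apart. For $p=0$, equation (2) reads $I_{i+m}=Y_i-W_i+U_{[i,i+\tau]}$, and $\kappa=r+hm$. Hence $G^\pi=\overline{\mathbb E}(hY_i+\kappa U_{i+\tau})-h\mu$. The windows marked by $z'$ are disjoint, and $U_{[i,i+\tau]}\ge W_i-Y_i$ in each of them. Therefore
$$G^\pi\ge\kappa\,\mathbb E[z_1'W_1]-h\mu+\liminf_N\frac1N\sum_{i\le N}\mathbb E[(h-\kappa z_i')Y_i].\tag{13}$$

Here $z_i\in\{0,1\}$, and its ones are at least $m$ apart. Let $k_i\in\{0,\dots,\tau\}$ be a stationary function of the demands, chosen below. Define
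$$\hat z_i=z_i\,\mathbb I\{z_{[i+m,i+2\tau]}=0\},\qquad z_j'=\sum_{k=0}^\tau\hat z_{j+k}\,\mathbb I\{k_{j+k}=k\}.$$
So each retained window moves from $i$ to $i-k_i$. The ones of $\hat z$ are at least $2\tau+1$ apart, so those of $z'$ are at least $m$ apart. Also $\mathbb Ez_j'=\mathbb E\hat z_i\le\theta$.

For $j\ge i+m$, the weight $z_j$ is independent of $W_i$ and $D_{[i-\tau,i+\tau]}$. Thus
$$\mathbb E[z_1'W_1]=\mathbb E[\hat z_iW_{i-k_i}]\ge\mathbb E[z_iW_{i-k_i}]-\tau\theta\,\mathbb E\big[D_{[i-\tau,i+\tau]};\,W_i\ge s\big].$$
The last expectation tends to zero. Consequently,
$$\kappa\,\mathbb E[z_1'W_1]-h\mu\ge\underline G+h\,\mathbb E^z(W_{i-k_i}-W_i)-o(1).\tag{14}$$

For an arbitrary policy, let $k_i$ be the smallest maximizer of $kd-D_{[i+m-k,i+\tau]}$. Then $z_j'$ is a function of $(D_l,V_l)_{l\ge j}$, so it is independent of $Y_j\ge0$. The last term of (13) is therefore nonnegative. Averaging over the demands before $i$ and using Proposition 6 gives $\mathbb E^z(W_{i-k_i}-W_i)\to\nu$. Hence $G^*\ge\underline G+h\nu-o(1)$.

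For a base-stock policy, let $k_i$ be the smallest maximizer of $W_{i-k}$. Since $\mathbb E|Y_i-y|\to0$, the last term of (13) equals $(h-\kappa\mathbb Ez_1')y\ge0$. Now $W_{i-k_i}-W_i=\Gamma_i$, so $\inf_yG^y\ge\underline G+h\nu'-o(1)$.

Thus $\Delta\to h(\nu'-\nu)$, and (F3) gives the formula. Each summand is nonnegative by Jensen's inequality. The first is positive, because $\mathbb E|x-D'_1|>|x-d|$ at every support point $x$ other than the smallest.

If $\sigma<\infty$, the central limit theorem and uniform integrability show that the $k$th numerator is asymptotic to $(\sqrt2-1)\sigma\sqrt{2k/\pi}$. Summing over $k$ gives the last claim. ∎

## 4. Partially Observed P-system

Call a policy *blind* if it uses only the initial state, its own past orders and sales, and independent randomization. The benchmark $G^*$ still allows backorders to be observed. The blind policies of Lim et al., which we index by $(y,q)$, order
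$$Q_i=\big(y+q\,\mathbb I\{I_i=0\}-I_i-Q_{[i-\tau,i-1]}\big)^+ .$$

### 4.1. Bounded Gaps for $(y,q)$-Policies

**Proposition 7.** *Let $\sigma<\infty$, $r\ge1$ and $q\ge1$. The tracking error of the $(y,q)$-policy at level $y$ satisfies*
$$\varepsilon\le C\big(q^2\,\mathbb P[W\ge y]+(r+q)\,\mathbb E(W-y-q)^+\big),$$
*where $C$ does not depend on $r$, $y$ or $q$.*

**Theorem 5 (Optimality Gap with Hidden Backorders).** *If $\mathbb ED^3<\infty$, then*
$$\limsup_{r\to\infty}\Big(\inf_{y,q}G^{(y,q)}-G^*\Big)\le h\big(1+7\sigma\sqrt{\tau+1}\big).$$
*If in addition (T1) holds, or (T2) holds and $p>0$, the gap tends to zero.*

*Proof.* Take $y=s+1$ and $q=\lceil\delta\sqrt r\rceil$. By (6), $\mathbb P[W\ge y]=O(1/r)$. The third moment gives $\mathbb E(W-q)^+=o(q^{-2})$. Proposition 7 then shows that $\limsup_r\varepsilon\le C'\delta^2$. Letting $\delta$ decrease slowly enough with $r$ makes $\varepsilon\to0$. Proposition 5 gives the first claim and the case (T2).

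Under (T1), take $y=q=s$. Since $\rho>1$, the quantity $\mathbb E[(D-x)^2\mid D\ge x]$ is bounded over integers $x\ge0$. Split $W$ at the first period in which cumulative demand exceeds $s$. The excess at that period has a bounded conditional second moment, and the later demands are independent of it. Hence
$$\mathbb E[(W-s-1)^2;\,W>s]\le c\,\mathbb P[W>s].$$
It follows that $\mathbb E(W-2s)^+\le c\,\mathbb P[W>s]/(s-1)=O(1/(rs))$. Also $s^2\mathbb P[W\ge s]\to0$. So $\varepsilon\to0$, and Proposition 5(ii) applies. ∎

### 4.2. The Cost of Hidden Backorders

The exponent three in Theorem 5 cannot be lowered, whichever blind policy is used.

**Theorem 6 (Exact Order under Pareto Tails).** *Let $0<p<1$. Suppose $x^\alpha\mathbb P[D>x]$ converges to a positive finite limit, where $2<\alpha<3$. Then*
$$\inf_{\pi\ \mathrm{blind}}G^\pi-G^*=\Theta\big(r^{(3-\alpha)/(1+\alpha)}\big),$$
*and a $(y,q)$-policy attains this order.*

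*Proof.* Put $v=r^{1/\alpha}$ and $q=\lceil r^{2/(1+\alpha)}\rceil$. Then $v=o(q)$ and $q=o(r)$. Both $q^2/r$ and $rq^{1-\alpha}$ have the order in the theorem, and this order is $o(v)$. The upper bound follows from Propositions 5(i) and 7 with $y=s+1$.

For the lower bound, let $r$ be large. The constants below depend on neither $r$ nor the policy. By Theorem 1 and (8), $G^*=\underline G+O(1)\le c_1v$. So we may assume $G^\pi\le2c_1v$. By (3), there is then a constant $C$ such that the events
$$\mathcal E_i=\{J_i+B_{i-1}\le Cv\}$$
have lower long-run average probability at least $1/2$.

On $\mathcal E_i\cap\{D_i>Cv\}$ all available stock is sold in period $i$, whatever the value of $D_i$. A blind policy therefore orders $Q_{i+1}=\hat Q_i$ on this event, where $\hat Q_i$ is determined before $D_i$. Put $\mathcal E_i^-=\mathcal E_i\cap\{\hat Q_i\le q\}$ and $\mathcal E_i^+=\mathcal E_i\cap\{\hat Q_i>q\}$.

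*A small order loses customers.* Let $C'=(2m+3)p^{-m}$. On $\mathcal E_i^-\cap\{D_i>C'q\}$, at most $J_i+Q_{i+1}\le2q$ units are available in each of the periods $i,\dots,i+m$. Hence $U_i\ge D_i-2q$, and $U_{j+1}\ge B_j-2q$ for $i\le j<i+m$.

Condition on the past, on all demands and on all $V_j$, and average over the coins from period $i$ on. The conditional mean of $U_{i+m}$ is at least $p^mD_i-2(m+1)q\ge q$. The variable $\zeta_{i+1}$ is independent of $\mathcal E_i^-$ and $D_i$, and its mean is $1-(1+a\tau)\theta\ge1/2$. Thus
$$\kappa\,\mathbb E[\zeta_{i+1}U_{i+m}]\ge c_2\,rq^{1-\alpha}\,\mathbb P[\mathcal E_i^-].\tag{15}$$

*A large order creates idle stock.* Let $n=\lfloor q/(8d)\rfloor$ and
$$\mathcal F_i=\mathcal E_i^+\cap\{Cv<D_i\le2Cv\}\cap\Big\{\max_{i<j\le i+n}D_j\le Cv,\ \ D_{[i+1,i+n]}\le q/4\Big\}.$$
The last event has probability tending to one, by the law of large numbers and $n\mathbb P[D>Cv]\to0$. So $\mathbb P[\mathcal F_i]\ge c_3\mathbb P[\mathcal E_i^+]/r$. On $\mathcal F_i$, for $i+m<t\le i+n$,
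$$I_t\ge Q_{i+1}-B_{i-1}-D_{[i,t-1]}\ge q-3Cv-q/4\ge q/2 .$$
The events $\mathcal F_i$ and $\mathcal F_{i'}$ are disjoint when $0<i'-i\le n$. Hence $\mathbb P[I_t\ge q/2]\ge\sum_{i=t-n}^{t-m-1}\mathbb P[\mathcal F_i]$ for $t>n$.

If $I_t>0$, then $B_{t-1}=0$, and (3) gives $I_{t+m}\ge I_t-W_t$. Since $\mathbb P[W>q/4]=o(\theta)$, we have $\mathbb E[z_t;W_t\le q/4]\ge\theta/2$. Therefore
$$\kappa\,\mathbb E[z_tI_{t+m}]\ge\frac{hq}8\,\mathbb P[I_t\ge q/2]\ge\frac{c_3hq}{8r}\sum_{i=t-n}^{t-m-1}\mathbb P[\mathcal E_i^+].\tag{16}$$

The sum in (16) has $n-m=\Theta(q)$ terms. Averaging (15) and (16) in (7) gives $G^\pi-\underline G\ge c_4q^2/r$. Since $G^*-\underline G=O(1)$, the theorem follows. ∎

## 5. Conclusions

The optimality gap of simple policies in the partial backorder system stays bounded as the price grows, under moment conditions that depend on what happens to unmet demand. One moment suffices under lost sales. Two are necessary and sufficient for base-stock policies when customers may wait and the lead time is positive. Three suffice when the waiting customers are hidden, and no lower moment does.

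The numerical constants are not optimized. For tails outside Theorems 3 and 4 we show only that the gap is bounded, and we do not determine its limit. We also do not address the online learning problem of Lim et al.

## References

- Bijvank, M., W. T. Huh, G. Janakiraman, W. Kang (2014). Robustness of order-up-to policies in lost-sales inventory systems. *Oper. Res.* 62, 1040–1047.
- Brown, D. B., J. E. Smith, P. Sun (2010). Information relaxations and duality in stochastic dynamic programs. *Oper. Res.* 58, 785–801.
- Bu, J., X. Gong, X. Chao (2024). Asymptotic scaling of optimal cost and asymptotic optimality of base-stock policy in several multidimensional inventory systems. *Oper. Res.* 72, 1765–1774.
- Foss, S., D. Korshunov, S. Zachary (2013). *An Introduction to Heavy-Tailed and Subexponential Distributions*, 2nd ed. Springer.
- Goldberg, D. A., D. A. Katz-Rogozhnikov, Y. Lu, M. Sharma, M. S. Squillante (2016). Asymptotic optimality of constant-order policies for lost sales inventory models with large lead times. *Math. Oper. Res.* 41, 898–913.
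- Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 13–20.
- Hu, M. (2026). A tight $\sqrt2$ guarantee for base stock and a 1.6 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems. arXiv:2610.34576.
- Huh, W. T., G. Janakiraman, J. A. Muckstadt, P. Rusmevichientong (2009). Asymptotic optimality of order-up-to policies in lost sales inventory systems. *Management Sci.* 55, 404–420.
- Janakiraman, G., S. Seshadri, J. G. Shanthikumar (2007). A comparison of the optimal costs of two canonical inventory systems. *Oper. Res.* 55, 866–875.
- Lim, A. E. B., Z.-X. Wei, H. Zhang (2024). Partial backorder inventory system: Asymptotic optimality and demand learning. arXiv:2404.00046.
- Lorden, G. (1970). On excess over the boundary. *Ann. Math. Statist.* 41, 520–527.
- Moradi, P., J. Arts, M. Drent (2025). A uniform bound for projection and constant order policies in the lost-sales inventory system. arXiv:2504.10132.
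- Rockafellar, R. T., R. J.-B. Wets (1976). Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Math. Programming Stud.* 6, 170–187.
- Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82, 323–339.
- van Jaarsveld, W., J. Arts (2024). Projected inventory-level policies for lost sales inventory systems: Asymptotic optimality in two regimes. *Oper. Res.* 72. arXiv:2101.07519.
- Xin, L. (2021). Understanding the performance of capped base-stock policies in lost-sales inventory models. *Oper. Res.* 69, 61–70.
- Xin, L., D. A. Goldberg (2016). Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models. *Oper. Res.* 64, 1556–1565.

## Appendix: Proofs

**Proof of Proposition 1.** Let $w_0$ be the smallest possible value of $W$, and let $u>w_0$. A run of $m$ consecutive indices with $A_j=0$ has positive probability. Distant runs are independent, so almost surely such runs occur at arbitrarily late times.

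Every solution of (4) vanishes on such a run and is determined backward from it. Hence there is a unique solution. It is stationary, and $z_i$ is a function of $(D_j,V_j)_{j\ge i}$.

Inequality (5) follows by backward induction from a run. Indeed,
$$a\,z_{[i+1,i+\tau]}\le z_{i+1}+a\,z_{[i+2,i+1+\tau]}\le1 .$$
So $0\le z_i\le A_i$ and $z_i+az_{[i+1,i+\tau]}\le1$, with equality in the latter when $A_i=1$.

The value of $z_1$ is determined by the finitely many $A_j$ up to the first run. Almost surely $W_j+V_j\ne u$ for all $j$, so $z_1$ is almost surely locally constant in $u$. By dominated convergence, $\mathbb Ez_1$ is continuous in $u>w_0$. By (5),
$$\frac{\mathbb P[A_1=1]}{1+a\tau}\le\mathbb Ez_1\le\mathbb P[A_1=1].$$
The probability tends to one as $u\downarrow w_0$ and to zero as $u\to\infty$. Since $0<\theta<1/(1+a\tau)$, some $u$ gives $\mathbb Ez_1=\theta$. ∎

**Proof of Proposition 2.** Multiply (2) by $h-\kappa z_i$ and take expectations. This factor has mean zero and is independent of $Y_i$, so the $Y_i$ term drops out. The coins of period $j$ are independent of $(U_j,z_i)$, so $L_j$ may be replaced by $aU_j$. This gives
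$$h\,\mathbb EI_{i+m}=\underline G+\kappa\,\mathbb E[z_iI_{i+m}]+\mathbb E\big[(h-\kappa z_i)\big(U_{i+\tau}+aU_{[i,i+\tau-1]}\big)\big].$$
Sum over $i\le N$. Apart from boundary terms, the total coefficient of $U_{j+\tau}$ is
$$h(1+a\tau)-\kappa\big(z_j+a\,z_{[j+1,j+\tau]}\big)=\kappa\zeta_j-ar .$$
The boundary terms are $O(1)$ because $\sup_j\mathbb EU_j<\infty$. Therefore
$$\sum_{i\le N}\mathbb E(hI_{i+m}+arU_{i+\tau})=N\underline G+\kappa\sum_{i\le N}\mathbb E(z_iI_{i+m}+\zeta_iU_{i+\tau})+O(1).$$
Divide by $N$ and take the upper limit. ∎

**Proof of Proposition 3.** If $U_j=0$ for all $j\in[i,i+\tau]$, then (2) gives $I_{i+m}=Y_i-W_i$. Otherwise, let $j=i+\tau-k$ be the last such period with $U_j>0$. Then $I_{j+1}=0$, and all later demand in the window is met. Hence $I_{i+m}\le Q_{[i-k+1,i]}-D_{[i+m-k,i+\tau]}$. This proves (10).

For the second claim, assume $\sigma<\infty$. Let $P_n=\max_{0\le k\le n}\tilde D_{[1,k]}$. It has the law of $(\tilde D_0+P_{n-1})^+$, with the two summands independent. By induction,
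$$\mathbb EP_n^2\le n\sigma^2.\tag{A-1}$$
The same bound holds for the walk with the opposite sign. In particular, $\mathbb E^zH_i=\mathbb EH_i\le\sigma\sqrt m$.

Let $f=\sum_{k=0}^{n-1}p^k$, where $n=A_{[1,m]}$ and $p^0=1$. For $1\le i\le m$ with $A_i=1$, recursion (4) gives
$$z_{[i,m]}\le1+p\,z_{[i+1,m]},\qquad z_{[i,2m]}\ge1+p\,z_{[i+1,2m]} .$$
When $A_i=0$, both sums are unchanged. Going backward from $i=m$, we obtain $z_{[1,m]}\le f\le z_{[1,2m]}$. Hence $\mathbb Ef\le2m\theta$.

Let $\hat K=\max_{1\le i\le m}K_i$. It is at most the range of the centered walk over $2m$ steps, so $\mathbb E\hat K\le2\sigma\sqrt{2m}$ by (A-1). As functions of the independent variables $(D_j,V_j)$, $f$ is nondecreasing and $\hat K$ is nonincreasing. By stationarity and (F1),
$$m\,\mathbb E[z_1K_1]=\mathbb E\sum_{i=1}^mz_iK_i\le\mathbb E[f\hat K]\le2m\theta\cdot2\sigma\sqrt{2m}.$$
So $\mathbb E^zK_i\le4\sqrt2\,\sigma\sqrt m$. Finally, $1+4\sqrt2<7$. ∎

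**Proof of Proposition 4.** No order is placed in a period with $O_j>0$. If $O_l>0$ for all $l\in[j+1-\tau,j+1]$, then $I_{j+1}-B_j=Y_{j+1}>0$. In that case all demand of period $j$ is met, and
$$S_j\ge D_j.\tag{A-2}$$

Let $T$ be the first period after $m$ with $O_T=0$. On $\{T=\infty\}$, (A-2) shows that the finite stock $J_m$ meets all demand from period $2m$ on. This has probability zero. For $m<i<T$ we have $O_i\le J_m$, so $\mathbb E[O_i;\,i<T]\to0$ by dominated convergence.

If $p=0$ or $\tau=0$, then $L_i\le D_i$. By (11), $O_i=0$ for all $i\ge T$, which proves the first claim.

In general, suppose $i\ge T$ and $O_i>0$. Let $\ell<i$ be the last period with $O_\ell=0$. By (1),
$$O_i+B_{i-1}=B_{\ell-1}-S_{[\ell,i-1]} .$$
By (3), $B_{\ell-1}\le(W_{\ell-m}-y)^+$. By (A-2), $S_{[\ell,i-1]}\ge D_{[\ell+\tau,i-1]}$. Since $O_i>0$, it follows that
$$O_i\le D_{[\ell-m,\ell-1]}-D_{[\ell+\tau,i-1]}-y .$$
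Take the supremum over $\ell<i$ and reverse time. This gives $\mathbb E[O_i;\,i\ge T]\le\mathbb E(M-y)^+$.

It remains to bound $M$. For $j\ge0$, put
$$R_j=\max_{0\le k\le m}\tilde D_{[(j+1)m-k+1,\,(j+1)m]}+\max_{0\le k\le m}\tilde D_{[(j+1)m+1,\,(j+1)m+k]} .$$
The $R_j$ have a common law, and $R_j$ is independent of $D_1,\dots,D_{jm}$. We have $\mathbb ER_0\le2\mu$. By (A-1), $\mathbb ER_0^2\le4m\sigma^2$.

For $jm\le n<(j+1)m$, we have $D_{[n+1,n+m]}-\mu\le R_j$ and $D_{[1,n-\tau]}\ge D_{[1,(j-1)m]}$. Apply (F2) to sums over blocks of $m$ periods:
$$\begin{aligned}\mathbb E(M-\mu)^+&\le\mathbb ER_0+\sum_{j\ge1}\mathbb E\big(R_j-D_{[1,(j-1)m]}\big)^+\\&\le\mathbb ER_0+\frac{\mathbb ER_0^2}{2\mu}+\mathbb ER_0\Big(1+\frac{m\sigma^2}{\mu^2}\Big)\le4\sigma\sqrt m+\frac{4\sigma^2}d .\qquad∎\end{aligned}$$

**Proof of Proposition 5.** Let $e_i=\sum_{k=0}^\tau|Y_{i-k}-y|$ for $i>\tau$. By (1), $Q_{[i-k+1,i]}\le D_{[i-k,i-1]}+e_i$ for $k\le\tau$. So under $\mathbb P^z$, inequality (10) gives
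$$I_{i+m}\le e_i+(y-s)+\Gamma_i.\tag{A-3}$$
Together with (7) and (9), this yields $G^\pi-\underline G\le\varepsilon+h(y-s)+h\mathbb E^z\Gamma_i$. Part (i) follows from Proposition 3.

For (ii), note that given $V_i$, the event $\{A_i=1\}$ is either $\{W_i\ge s\}$ or $\{W_i\ge s+1\}$. By (5) and (6), any event $\mathcal E$ determined by the demands satisfies
$$\mathbb P^z[\mathcal E]\le m\max_{x\in\{s,s+1\}}\mathbb P[\mathcal E\mid W_i\ge x].\tag{A-4}$$

*Case (T1).* Let $\bar F_n(x)=\mathbb P[D_{[1,n]}\ge x]$. We claim that $\bar F_n(x-c)=o(\bar F_{n+1}(x))$ for all integers $n,c\ge0$. This is trivial for $n=0$. For $n=1$, Fatou's lemma gives
$$\liminf_x\frac{\bar F_2(x)}{\bar F(x-c)}\ge\sum_{k>c}\mathbb P[D=k]\,\rho^{k-c}=\infty .$$
For $n\ge2$ and $\delta>0$, choose $x_0$ such that $\bar F(x-c)\le\delta\bar F_2(x)$ for $x\ge x_0$. Conditioning on $D_{[1,n-1]}$ gives
$$\bar F_n(x-c)\le\delta\bar F_{n+1}(x)+\bar F_{n-1}(x-x_0).$$
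The last term is $o(\bar F_n(x))$ by induction, and $\bar F_n\le\bar F_{n+1}$. This proves the claim.

It follows that $\mathbb P[D_{i+\tau}\le c\mid W_i\ge x]\le\bar F_\tau(x-c)/\bar F_m(x)\to0$. By (A-4), $D_{i+\tau}\to\infty$ in $\mathbb P^z$-probability. Now $\Gamma_i\le(D_{[i-\tau,i-1]}-D_{i+\tau})^+$, and the earlier demands keep their law and their independence. Hence $\mathbb E^z\Gamma_i\to0$, which suffices when $y=s$.

*Case (T2) with $p>0$.* By (F4) and (A-4), $W_i-s\to\infty$ in $\mathbb P^z$-probability. Put
$$Z_i=1+D_{[i-\tau,i-1]},\qquad \Xi_i=\max_{i\le j\le i+\tau}\ \sup_{n\ge0}\big(pn/2-\xi_{j;[1,n]}\big).$$
The variable $\Xi_i$ is finite almost surely.

Suppose $e_i=0$, and let $i\le j<i+\tau$. Then $Q_{j+1-\tau}\le Z_i$. If $U_j>0$, then $I_{j+1}=0$, so $U_{j+1}\ge B_j-Z_i$. In all cases,
$$pU_j/2\le U_{j+1}+\Xi_i+Z_i .$$
If also $I_{i+m}>0$, then $U_{i+\tau}=0$. Backward induction gives $U_{[i,i+\tau-1]}\le c(\Xi_i+Z_i)$, where $c$ depends only on $p$ and $\tau$. By (2), $W_i-y\le c(\Xi_i+Z_i)$. Combining this with (A-3), under $\mathbb P^z$,
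$$I_{i+m}\le e_i+Z_i\,\mathbb I\{e_i\ge1\}+Z_i\,\mathbb I\{W_i-s\le1+c(\Xi_i+Z_i)\}.$$

Under $\mathbb P^z$, the pair $(Z_i,\Xi_i)$ has a fixed law and is independent of $W_i$. So the mean of the last term tends to zero as $r\to\infty$, uniformly in $i$. For every $x>0$, the first two terms have mean at most $(1+x)\mathbb Ee_i+\mathbb E[Z_i;Z_i>x]$. Also $\limsup_i\mathbb Ee_i\le\varepsilon/h\to0$. Let $r\to\infty$ and then $x\to\infty$, and conclude by (7) and (9). ∎

**Proof of Proposition 6.** We first show that, under $\mathbb P^z$, the vector $(D_{i+1},\dots,D_{i+\tau})$ converges in total variation to its original law.

Two selected windows are disjoint, so their demands are independent. For fixed $n$, use $k\le\mathbb I\{k\ge1\}+\binom k2$ with $k=z_{[1,n]}$. By (F4),
$$n\theta\le\mathbb P[D_{[1,n+\tau]}\ge s]+n^2\,\mathbb P[W\ge s]^2=(n+\tau+o(1))\,\mathbb P[D>s].$$
Since $n$ is arbitrary, $\theta\le(1+o(1))\mathbb P[D>s]$.

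On the other hand, $z_i=1$ whenever $D_i>s$ and $D_{[i+1,i+2\tau]}<s$. Thus, for each vector $\mathbf x$,
$$\liminf_r\mathbb P^z[(D_{i+1},\dots,D_{i+\tau})=\mathbf x]\ge\mathbb P[(D_1,\dots,D_\tau)=\mathbf x].$$
This implies convergence in total variation. After averaging over the demands before $i$, both maxima in the proposition are functions of this vector with values in $[0,\tau d]$. The first two limits follow.

For the third claim, fix $d'>d$ and an integer $c\ge1$. Draw $\omega$ uniformly on $(0,1)$ and put $g_i=\lfloor\omega+id'\rfloor-\lfloor\omega+(i-1)d'\rfloor$. Consider the policy
$$Q_i=\max\big\{(s-IP_i)^+,\ g_i\wedge(s+c-IP_i)^+\big\}.$$
For large $r$ we have $IP_1\le s$, and then $X_i:=s+c-Y_i\in[0,c]$ for all $i$. In particular, the second term in (7) vanishes.

We have $X_{i+1}\le(X_i+D_i-g_{i+1})^+$. Moreover, $Q_{i+1}>g_{i+1}$ only if $X_i+D_i-g_{i+1}>c$, and in that case $Q_{i+1}\le D_i$. Any $k$ consecutive $g_j$ sum to more than $kd'-1$. Iterating the recursion, $Q_{i+1}>g_{i+1}$ therefore requires
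$$\sup_{k\ge1}\big(D_{[i-k+1,i]}-kd'\big)>c-1\qquad\text{or}\qquad D_{[1,i]}-id'>-1 .$$
The probability of the second event tends to zero as $i\to\infty$. Hence
$$\limsup_i\mathbb E(Q_i-g_i)^+\le\eta(c):=\mathbb E\Big[D_1;\ \sup_{k\ge1}(D_{[1,k]}-kd')>c-1\Big].$$
The quantity $\eta(c)$ does not depend on $r$, and it tends to zero as $c\to\infty$ because $d'>d$.

By (10), under $\mathbb P^z$,
$$I_{i+m}\le c\,\mathbb I\{W_i<s+c\}+\max_{0\le k\le\tau}\big(g_{[i-k+1,i]}-D_{[i+m-k,i+\tau]}\big)+\sum_{j=i-\tau+1}^i(Q_j-g_j)^+ .$$
The mean of the first term tends to zero, by (F4) and (A-4). For the second, $g_{[i-k+1,i]}=\lceil kd'-\omega_i\rceil$, where the fractional part $\omega_i$ of $\omega+id'$ is uniform. Since $\mathbb E\lceil x-\omega_i\rceil=x$, averaging over $\omega$ turns that term into $\max_k(kd'-D_{[i+m-k,i+\tau]})$. Therefore
$$\limsup_r\,(G^*-\underline G)\le h\big(\nu+\tau(d'-d)+\tau\eta(c)\big).$$
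Let $c\to\infty$ and then $d'\downarrow d$. ∎

**Proof of Proposition 7.** Put $\beta=\mathbb E(W-y-q)^+$ and $\hat B_i=(B_{i-1}-q)^+$. We always have $J_i\ge y$. If $B_{i-1}>0$, then $I_i=0$ and $J_i\ge y+q$. So $Y_i\ge y-\hat B_i$, and (3) gives
$$U_{i+\tau}\le(W_i-y+\hat B_i)^+.\tag{A-5}$$
Bounding the first $q$ coins by one shows that $\mathbb E[\hat B_{i+m}\mid U_{i+\tau}]\le p(U_{i+\tau}-q)^+$. Hence $\mathbb E\hat B_{i+m}\le p(\mathbb E\hat B_i+\beta)$, and
$$\limsup_i\mathbb E(y-Y_i)^+\le\limsup_i\mathbb E\hat B_i\le p\beta/a.\tag{A-6}$$

By (3), $I_{i+m}=0$ requires $W_i\ge y$ or $\hat B_i>0$. By (A-5), $\hat B_{i+m}>0$ requires $W_i>y$ or $\hat B_i>q$. Markov's inequality then gives
$$\limsup_i\mathbb P[I_i=0]\le2\,\mathbb P[W\ge y]+\frac{p\beta}{aq}.\tag{A-7}$$

Let $T$ be the first period with a positive order. It is almost surely finite, since otherwise the initial stock would keep $I_i$ positive forever. Before $T$, the total stock is at most its initial value. From $T$ on, $J_i\le y+q$.

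Suppose $i\ge T$ and $J_i>y$. Then there is a last period $\ell\in[T,i]$ with $I_\ell=0$. All demand in periods $\ell,\dots,i-1$ is met, and no order is placed in periods $\ell+1,\dots,i$. Thus, for $i\ge T$,
$$(Y_i-y)^+\le J_i-y\le\sum_{\ell=1}^i\mathbb I\{I_\ell=0\}\,\big(q-D_{[\ell,i-1]}\big)^+ .$$
The two factors in each summand are independent. By (F2) and dominated convergence,
$$\limsup_i\mathbb E(Y_i-y)^+\le\Big(\frac{q^2}{2d}+\frac{q\,\mathbb ED^2}{d^2}\Big)\limsup_i\mathbb P[I_i=0].$$
Combining this with (A-6), (A-7) and $\kappa=O(r)$ proves the proposition. ∎
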